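\documentclass{article}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{cite}

\newcommand{\rmd}{\mathrm{d}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\sfD}{\mathsf{D}}
\newcommand{\sfS}{\mathsf{S}}
\newcommand{\sfZ}{\mathsf{Z}}
\newcommand{\sfN}{\mathsf{N}}
\newcommand{\supp}{\mathsf{supp}}
\newcommand{\sgn}{\operatorname{sgn}}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}

\title{The Capacity of the Amplitude-Constrained AWGN Channel\\ Oscillates About Its Asymptote}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Let $C(A)$ be the capacity of the scalar additive white Gaussian noise channel with unit noise variance and amplitude constraint $A$, and write $\sqrt{2\pi\rme}\,\rme^{C(A)}=2A+E(A)$. McKellips' bound says that $E\le\sqrt{2\pi\rme}$, and $E$ was recently shown to have a limit $\gamma$. We ask how the limit is approached, and show that $E$ oscillates at least once for every new mass point of the optimal input. For each $k\ge2$, while the optimal input has $k$ points, $E$ passes below and then above any given value that it takes at a larger support size. In particular, the capacity crosses its asymptote $\log\big((2A+\gamma)/\sqrt{2\pi\rme}\big)$ between every two support transitions. Another consequence is a reverse McKellips bound, $C(A)\ge\log\big(\kappa+A\sqrt{2/(\pi\rme)}\big)$ for all $A$, whose best constant $\kappa$ is attained by a binary input; numerically, $\kappa\approx0.87$.

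The proof combines an inequality between the capacities at two amplitudes with a count of sign changes under the heat flow. It also yields an interlacing law: if the $i$-th mass point of an optimal input is nonpositive and lies at distance $d$ from the left endpoint, then the optimal input for amplitude $d$ has exactly $2i-1$ points.
\end{abstract}

\section{Introduction}
The subject of this paper is the additive white Gaussian noise (AWGN) channel
\begin{equation}
Y=X+Z,\qquad |X|\le A,
\end{equation}
with standard normal noise $Z$ independent of $X$, and its capacity
\begin{equation}
C(A)=\max_{X:\,|X|\le A}I(X;Y).
\end{equation}
Smith~\cite{smith} proved that the optimal input $X^*$ has a unique law, which is symmetric and finitely supported. We write $K(A)$ for its number of mass points and $Y^*$ for its output. A uniform distribution with the same entropy as $Y^*$ has width
\begin{equation}\label{eq:E}
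L(A)=\rme^{h(Y^*)}=\sqrt{2\pi\rme}\,\rme^{C(A)}=2A+E(A).
\end{equation}
The last equality defines the \emph{excess width} $E(A)$.

The lower bound of Shannon~\cite{shannon} and the upper bound of McKellips~\cite{mckellips} on the capacity amount to
\begin{equation}\label{eq:classical}
\sqrt{4A^2+2\pi\rme}-2A\le E(A)\le\sqrt{2\pi\rme}.
\end{equation}
Refined upper bounds appear in~\cite{tkb,rassouli}, and lower bounds based on volumes in~\cite{merhav}. Zhang~\cite{zhang} showed that $Y^*$ is asymptotically uniform away from $\pm A$. Wang, Barletta and Dytso~\cite{wbd} used~\eqref{eq:classical} to quantify the closeness of $Y^*$ to uniform, and showed that the peak of its density lies between $1/L(A)$ and $\rme/L(A)$. They then observed that a Gaussian mixture with few components cannot be so nearly uniform, and deduced that $K(A)$ is at least of order $A\sqrt{\log A}$.

Much more is now known about the support. Abbott and Machta~\cite{abbott} had predicted the order $A^{4/3}$, and Firdaus, Barletta and Dytso~\cite{firdaus} proved a lower bound of that order. Li~\cite{li} and, independently, Fan, Zou, Gao and Wang~\cite{fan} proved that $K(A)\sim0.4002\ldots A^{4/3}$. Following~\cite{sharma,barletta}, Fan et al.\ also showed that there are thresholds $0=A_1<A_2<\cdots$, tending to infinity, such that
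\begin{equation}\label{eq:stair}
K(A)=k\iff A_{k-1}<A\le A_k\qquad(k\ge2).
\end{equation}
We call this interval \emph{phase $k$}. The first thresholds are $A_2\approx1.666$ and $A_3\approx2.907$~\cite{liu}. The result closest to ours is the expansion~\cite[Thm.~1.3]{fan}
\begin{equation}\label{eq:limit}
E(A)=\gamma+O\big(\rme^{-cA^{2/3}}\big),\qquad A\to\infty,
\end{equation}
with constants $\gamma,c>0$ (in their notation, $\gamma=2\alpha_*$).

The argument of~\cite{wbd} goes from bounds on $E$ to information about the support. We ask about the opposite direction: does the arrival of new mass points leave a trace in $E$? Neither~\eqref{eq:classical} nor~\eqref{eq:limit} tells us whether $E$ is eventually monotone, on which side of $\gamma$ it lies, or where it is smallest. The jump of $C''$ at each threshold~\cite{fan} is a local statement and does not decide these questions either. To our knowledge, they have not been studied.

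\subsection{Outline and Contributions}
Section~\ref{sec:main} states the answer. The excess width swings to both sides of $\gamma$ in every phase, and its ranges over successive phases are strictly nested. Its global minimum therefore lies in the binary phase, which gives the best lower bound of McKellips' form. A second theorem locates the mass points of every optimal input in terms of the thresholds $A_k$. The proofs are in Section~\ref{sec:proofs}, except for one counting argument in Appendix~\ref{app}. Section~\ref{sec:conclusion} lists open questions.

The idea is as follows. For $A<B$, we cut the optimal output for $A$ at its center, insert a flat piece, and compare the result with the optimal output for $B$. This traps $E(A)-E(B)$ between two integrals of a product $a(\tau)b(2-\tau)$, where $\tau$ is the time of a heat flow. Each factor changes sign at most once. As $A$ runs through a phase, the two sign changes must coincide at least twice, and at those amplitudes the sign of $E(A)-E(B)$ can be read off.

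The two-stage heat flow that we use is taken from Li~\cite{li}, and the comparison of an optimal input with its own translates comes from~\cite{li,fan}. Zero counting by variation diminution was applied to this channel in~\cite{dyps}. The new steps are the two comparisons between different amplitudes, Propositions~\ref{prop:compare} and~\ref{prop:parity}. The results that we quote from the preprints~\cite{fan,li} are \eqref{eq:stair}, \eqref{eq:limit} and Lemma~\ref{lem:known}.

\subsection{Notation}
Logarithms are natural, $h$ is differential entropy, and $\sfD$ is relative entropy. The centered Gaussian density of variance $t$ is $\phi_t$, and $\phi=\phi_1$. We allow $A=0$, for which $X^*=0$ and $K(0)=1$.

For a nonzero real analytic function $g$, we let $\sfZ(g)$ be the number of its real zeros, counted with multiplicity. The number of sign changes of a sequence, function or signed measure is $\sfS(\cdot)$. For a measure, this is the least $n$ such that $\bbR$ splits into $n+1$ intervals, possibly single points, on each of which the measure is nonnegative or nonpositive.

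\section{Main Results}\label{sec:main}
For $k\ge2$, let $\underline E_k$ and $\overline E_k$ be the minimum and the maximum of $E$ on $[A_{k-1},A_k]$.

\begin{thm}\label{thm:main}
The following hold for every $k\ge2$.
\begin{itemize}
\item[(i)] For every $B>A_k$ there are amplitudes $A_{k-1}<A^-<A^+<A_k$ such that
\begin{equation}
E(A^-)<E(B)<E(A^+).
\end{equation}
The same statement holds with $\gamma$ in place of $E(B)$.
\item[(ii)] $E'(A_k)<0$.
\item[(iii)] $\underline E_k<\underline E_{k+1}<\gamma<\overline E_{k+1}<\overline E_k$.
\end{itemize}
\end{thm}

\begin{cor}\label{cor:bounds}
For every $k\ge2$ and every $A\ge A_{k-1}$,
\begin{equation}\label{eq:twosided}
\log\frac{2A+\underline E_k}{\sqrt{2\pi\rme}}\le C(A)\le\log\frac{2A+\overline E_k}{\sqrt{2\pi\rme}},
\end{equation}
and both constants are best possible on this range. In particular, for all $A\ge0$,
\begin{equation}\label{eq:reverse}
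C(A)\ge\log\left(\kappa+\sqrt{\frac{2}{\pi\rme}}\,A\right),\qquad
\kappa=\min_{0\le s\le A_2}\left\{\rme^{I_2(s)}-\sqrt{\frac{2}{\pi\rme}}\,s\right\},
\end{equation}
where $I_2(s)=s^2-\bbE[\log\cosh(s^2+sZ)]$ is the mutual information of the equiprobable input on $\{\pm s\}$. No larger constant can replace $\kappa$.
\end{cor}

To state the second theorem, let $-B=x_1<\dots<x_{K(B)}=B$ be the mass points of the optimal input for amplitude $B>0$. List the distances from $-B$ to these points and to the midpoints between them:
\begin{equation}
d_{2i-1}(B)=B+x_i,\qquad d_{2i}(B)=B+\frac{x_i+x_{i+1}}2 .
\end{equation}
Then $0=d_1<d_2<\cdots$, and $d_{K(B)}(B)=B$ by symmetry.

\begin{thm}\label{thm:interlace}
For every $B>0$ and $2\le j\le K(B)$, we have $K(d_j(B))=j$. Equivalently,
\begin{equation}
A_{j-1}<d_j(B)\le A_j .
\end{equation}
\end{thm}

We add some comments. The decimals in them are approximate values, not certified ones, and no proof depends on them.
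\begin{itemize}
\item Since $E(0)=\overline E_2>\gamma$, the capacity crosses its asymptote $\log\big((2A+\gamma)/\sqrt{2\pi\rme}\big)$ at least $2k-2$ times on $(0,A_k)$. The asymptote is thus neither an upper nor a lower bound on any half-line, and the remainder in~\eqref{eq:limit} is not eventually monotone.
\item McKellips' upper bound is the right side of~\eqref{eq:reverse} with $1$ in place of $\kappa$. The minimum in~\eqref{eq:reverse} is $\kappa\approx0.87$, attained near $s=0.56$. For large $A$ the two bounds differ by about $0.26/A$, whereas the two capacity bounds in~\eqref{eq:classical} differ by about $2.07/A$.
\item On $[0,A_2]$, the function $E$ falls from $4.13$ to about $3.6$, rises to about $4.0$, and starts to fall again. The point $A^+$ in Theorem~\ref{thm:main} cannot lie on the initial descent. So the binary channel alone confines $\gamma$, and $E(B)$ for all $B>A_2$, between about $3.6$ and $4.0$. The explicit bounds in~\cite[Thm.~1.3]{fan} give about $1.8<\gamma\le4.13$.
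\item Theorem~\ref{thm:interlace} says that the distance from a mass point to the nearer endpoint stays forever in the phase during which that point was at the origin. Both of its bounds are sharp, because $d_j(B)=B$ throughout phase $j$. It also implies that, for all $0<d\le B$, the number of mass points in $[-B,-B+d]$ differs from $K(d)/2$ by at most $1/2$. As a check, \cite{abbott} reports $d_3\approx2.718$ at large amplitude, and indeed $d_2\approx1.359<A_2<d_3<A_3$.
\end{itemize}

\section{Proofs and Techniques}\label{sec:proofs}
We first set up the heat flow and record what is known about it. We then prove the comparison inequality and study the signs of its integrand. Theorem~\ref{thm:interlace} comes next, since it is needed in the proof of Theorem~\ref{thm:main}.

\subsection{Known Properties of the Capacity-Achieving Distribution}
Fix $A\ge0$. As in~\cite{fan,li}, normalize the optimal input by $L(A)$ and put
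\begin{equation}
\mu=L(A)P_{X^*},\qquad f=\phi*\mu,\qquad u=\phi*\log f .
\end{equation}
Then $u(x)=C(A)-\sfD(P_{Y|X=x}\|P_{Y^*})$, so Smith's optimality conditions~\cite{smith} read
\begin{equation}\label{eq:kkt}
u\ge0\ \text{ on }[-A,A],\qquad u=0\ \text{ on }\supp(\mu).
\end{equation}
In particular, every zero of $u$ in $(-A,A)$ is multiple, and
\begin{equation}\label{eq:mass}
\int f=2A+E(A),\qquad\int f\log f=\int u\,\rmd\mu=0 .
\end{equation}
Both endpoints are mass points, since otherwise a translate of $X^*$ would contradict uniqueness. We pass from $\mu$ to $u$ along the flow
\begin{equation}
w(x,\tau)=\begin{cases}(\phi_\tau*\mu)(x)-1,&0<\tau\le1,\\ (\phi_{\tau-1}*\log f)(x),&1<\tau\le2.\end{cases}
\end{equation}
We write $w_A$ when the amplitude matters. The function $w$ is even and analytic in $x$, solves $\partial_\tau w=\frac12\partial_x^2w$ on each stage, and ends at $w(\cdot,2)=u$. Between the stages, $w(\cdot,1+)=\log(1+w(\cdot,1))$. This step preserves the sign of $w$, of $\partial_xw$, and of the difference of two such functions.

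We have $(\log f)'(y)=\bbE[X^*|Y^*=y]-y$, and the higher derivatives of $\log f$ are bounded. This justifies the differentiations under the integral sign below, and shows that $\partial_xw(x,\tau)<0$ for $x>A$. By uniqueness and weak compactness, $\mu$ is weakly continuous in $A\ge0$. By dominated convergence, $w_A(x,\tau)$ is then continuous in $A$ for fixed $x$ and $\tau$.

\begin{lem}[Fan et al.; Li]\label{lem:known}\leavevmode
\begin{itemize}
\item[(a)] The function $C$ is continuously differentiable on $(0,\infty)$. At $A=A_k$ with $k\ge2$, the origin is a double zero of $u$ if $k$ is even, and a zero of order four if $k$ is odd \cite[Thm.~1.1 and Lem.~2.1]{fan}.
\item[(b)] For $0<\tau<2$, the derivative $\partial_xw(\cdot,\tau)$ is negative at every positive mass point, and positive at every positive midpoint of two consecutive mass points \cite[Prop.~5]{li}.
\end{itemize}
\end{lem}

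Part (a) and~\eqref{eq:kkt} give $\sfZ(u)\ge2k$ at $A=A_k$. This also holds for $k=1$, where $u(x)=-x^2/2$. By symmetry, part (b) says that
\begin{equation}\label{eq:lisign}
\sgn\partial_xw_B(d_j(B)-B,\tau)=(-1)^{j-1},\qquad1\le j<K(B),\quad0<\tau<2 .
\end{equation}
We also need two classical facts about zeros.

\begin{lem}\label{lem:zeros}\leavevmode
\begin{itemize}
\item[(a)] Let $\lambda\ne0$ be the sum of finitely many signed point masses and a continuous density of polynomial growth, with $\sfS(\lambda)<\infty$. For $t>0$, the function $\phi_t*\lambda$ is not identically zero, and $\sfZ(\phi_t*\lambda)\le\sfS(\lambda)$. If $\sfS(\phi_t*\lambda)=\sfS(\lambda)$, the two take their signs in the same order.
\item[(b)] Let $U\not\equiv0$ be real analytic, let $z_1<\dots<z_n$, and let $\epsilon_i\in\{\pm1\}$ satisfy $\epsilon_iU(z_i)\le0$. Then $U$ has at least $\sfS(\epsilon_1,\dots,\epsilon_n)$ zeros in $[z_1,z_n]$, counted with multiplicity.
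\end{itemize}
\end{lem}
\begin{proof}
Part (a) is the variation-diminishing property of the Gaussian kernel~\cite[Ch.~5]{karlin}. For (b), let $m=\sfS(\epsilon_1,\dots,\epsilon_n)$ and keep $m+1$ points at which the $\epsilon_i$ alternate. Let $p$ be the monic polynomial whose zeros are those of $U$ in $[z_1,z_n]$. Since $U/p$ has one sign there, the terms of the $m$-th divided difference of $p$ at the chosen points are all nonnegative or all nonpositive. If $\deg p<m$, they sum to zero. Then $p$ vanishes at $m+1$ points, which is impossible.
\end{proof}

\subsection{Comparing the Capacities at Two Amplitudes}
On the whole line, a Gaussian convolution can be moved from one factor of an integral to the other, as in~\eqref{eq:mass}. On a half-line this produces a boundary term.

\begin{lem}\label{lem:flux}
Let $\lambda$ be a finite combination of point masses, and let $g$ be smooth, with $g$ and its derivatives of polynomial growth. Put $\rho_t=\phi_t*\lambda$ and $v_t=\phi_{1-t}*g$. Then, with primes denoting spatial derivatives,
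\begin{equation}\label{eq:flux}
\int_{-\infty}^0\rho_1\,g=\int_{(-\infty,0)}v_0\,\rmd\lambda+\frac12v_0(0)\lambda(\{0\})
+\frac12\int_0^1\big(\rho_t'(0)v_t(0)-\rho_t(0)v_t'(0)\big)\,\rmd t .
\end{equation}
\end{lem}
\begin{proof}
Integrate $\partial_t(\rho_tv_t)=\frac12(\rho_t'v_t-\rho_tv_t')'$ over $(-\infty,0)\times(\eta,1)$ and let $\eta\downarrow0$. The last integral converges because $\rho_t(0)=O(t^{-1/2})$ and $\rho_t'(0)$ is bounded.
\end{proof}

\begin{prop}\label{prop:compare}
Let $0\le A<B$, and put $a(\tau)=w_A(0,\tau)$ and $b(\tau)=\partial_xw_B(A-B,\tau)$. Then
\begin{equation}\label{eq:compare}
\int_1^2a(\tau)\,b(2-\tau)\,\rmd\tau<E(A)-E(B)<\int_0^1a(\tau)\,b(2-\tau)\,\rmd\tau .
\end{equation}
\end{prop}
\begin{proof}
Let $\mu,f,u,w$ belong to amplitude $A$. Let $\tilde\mu,\tilde f,\tilde u,\tilde w$ be the objects for amplitude $B$, translated to the right by $\ell=B-A$. Both inputs now have left endpoint $-A$, the second is symmetric about $\ell$, and $b(\tau)=\partial_x\tilde w(0,\tau)$.

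Define $\bar f=f$ on $(-\infty,0]$ and $\bar f=1$ on $(0,\ell]$. By~\eqref{eq:mass} and symmetry,
\begin{equation}
\frac{E(A)-E(B)}2=\int_{-\infty}^\ell(\bar f-\tilde f),\qquad
\int_{-\infty}^\ell\bar f\log\bar f=\int_{-\infty}^\ell\tilde f\log\tilde f=0 .
\end{equation}
For $p,q>0$ we have $q\log(p/q)\le p-q\le p\log(p/q)$, strictly unless $p=q$. Take $p=\bar f$ and $q=\tilde f$. Being analytic and integrable, $\tilde f$ is not identically $1$ on $(0,\ell)$, so
\begin{equation}\label{eq:sandwich}
\int_{-\infty}^0\tilde f\log f<\frac{E(A)-E(B)}2<-\int_{-\infty}^0f\log\tilde f-\int_0^\ell\log\tilde f .
\end{equation}
Apply Lemma~\ref{lem:flux} to $(\lambda,g)=(\tilde\mu,\log f)$ and to $(\lambda,g)=(\mu,\log\tilde f)$. In both cases the terms containing $v_0$ are nonnegative, because $u$ and $\tilde u$ are nonnegative on $[-A,0]$. Since $\partial_xw(0,\tau)=0$, we get
\begin{align}
\int_{-\infty}^0\tilde f\log f&\ge\frac12\int_0^1b(t)\,a(2-t)\,\rmd t,\label{eq:c1}\\
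\int_{-\infty}^0f\log\tilde f&\ge-\frac12\int_0^1\big(1+a(t)\big)\,b(2-t)\,\rmd t.\label{eq:c2}
\end{align}
Next, integrate the heat equation for $\tilde w$ over $(0,\ell)\times(1,2)$. As $\partial_x\tilde w(\ell,\tau)=0$ and $\tilde u\ge0$ on $[0,\ell]$,
\begin{equation}\label{eq:c3}
\int_0^\ell\log\tilde f=\int_0^\ell\tilde u+\frac12\int_1^2b(\tau)\,\rmd\tau\ge\frac12\int_0^1b(2-t)\,\rmd t .
\end{equation}
Substituting~\eqref{eq:c1} into~\eqref{eq:sandwich} gives the lower bound. Substituting the sum of~\eqref{eq:c2} and~\eqref{eq:c3} gives the upper bound.
\end{proof}

\begin{rem}
For $A=0$, the function $\bar f$ is proportional to the left half of McKellips' test density, which is flat with Gaussian tails. In this case $a(\tau)=1-\tau/2$ on $(1,2)$ and $b>0$, so~\eqref{eq:compare} returns his bound $E(B)<E(0)$.
\end{rem}

\subsection{Sign Changes Along the Heat Flow}
The next lemma controls the two factors in~\eqref{eq:compare}. For $\partial_xw$, the count is the one behind~\cite[Lem.~2 and Prop.~5]{li}. We give the proof because we also need it in the central gap, and for $w(0,\tau)$.

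\begin{lem}\label{lem:once}
Let $A\ge0$ and $s>0$. Each of the functions $\tau\mapsto w(0,\tau)$ and $\tau\mapsto\partial_xw(s,\tau)$ has at most one zero in $(0,2)$, and changes sign there if it has one. If $A=A_k$ with $k\ge1$, then for all $0<\tau<2$ the function $w(\cdot,\tau)$ has exactly $2k$ zeros, all simple, and $\sgn w(0,\tau)=(-1)^{k-1}$.
\end{lem}
\begin{proof}
For the first function, put $G=w$ and let $\lambda$ be $\mu$ minus Lebesgue measure. For the second, put
\[
G(y,\tau)=w(y+s,\tau)-w(y-s,\tau),\qquad\lambda=\mu(\cdot+s)-\mu(\cdot-s).
\]
In both cases $G(\cdot,\tau)=\phi_\tau*\lambda$ for $\tau\le1$, and for every $\tau$ we have $G(y,\tau)<0$ when $y$ is large. Let $n=\sfS(\lambda)$, and write $\sfZ_\tau$ and $\sfS_\tau$ for $\sfZ(G(\cdot,\tau))$ and $\sfS(G(\cdot,\tau))$.

We claim that $\sfZ_2\ge n-2$. In the first case $n=2K(A)$, and the claim follows from~\eqref{eq:kkt}. In the second case, $n=1$ if $s>A$. Otherwise let $J=[s-A,A-s]$. The atoms of $\lambda$ to the left of $J$ are positive and those to the right are negative, so the atoms in $J$ have at least $n-2$ sign changes. By~\eqref{eq:kkt}, $G(y,2)=-u(y-s)\le0$ at a positive atom $y\in J$, and $G(y,2)=u(y+s)\ge0$ at a negative one. Lemma~\ref{lem:zeros}(b) proves the claim.

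Applying Lemma~\ref{lem:zeros}(a) on each stage now gives
\begin{equation}\label{eq:chain}
n\ge\sfZ_\tau\ge\sfS_\tau\ge\sfZ_{\tau'}\ge n-2,\qquad0<\tau<\tau'\le2 .
\end{equation}
The function $G$ is even in the first case. In the second it is odd, with $\partial_yG(0,\tau)=2\partial_xw(s,\tau)$. Hence, if the function under study vanishes at $\tau_0\in(0,2)$, the origin is a multiple zero of $G(\cdot,\tau_0)$. A multiple zero contributes at least two to $\sfZ-\sfS$, so $\sfZ_{\tau_0}=n$ and $\sfS_{\tau_0}=n-2$. By~\eqref{eq:chain},
\[
\sfZ_\tau=\sfS_\tau=n\quad(0<\tau<\tau_0),\qquad\sfZ_\tau=\sfS_\tau=n-2\quad(\tau_0<\tau<2).
\]
At these times all zeros of $G$ are simple, so $\tau_0$ is unique. The number of zeros in $(0,\infty)$ drops by one across $\tau_0$, while the sign for large $y$ stays the same. The sign of $G$ just to the right of the origin is therefore reversed, as asserted.

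If $A=A_k$ and $G=w$, then $\sfZ_2\ge2k=n$. So~\eqref{eq:chain} gives $\sfZ_\tau=\sfS_\tau=2k$ for all $\tau<2$. Exactly $k$ of these simple zeros are positive, which determines the sign of $w(0,\tau)$.
\end{proof}

We encode the signs by their switching times. Let $A$ lie in phase $k$. As $\tau\downarrow0$, the value $w_A(0,\tau)$ tends to $+\infty$ if $k$ is odd and to $-1$ if $k$ is even. By Lemma~\ref{lem:once}, which also covers $A=A_{k-1}$, there is a unique function $\alpha_k:[A_{k-1},A_k]\to[0,2]$ such that, for $0<\tau<2$,
\begin{equation}\label{eq:alpha}
\sgn w_A(0,\tau)=(-1)^{k-1}\sgn\big(\alpha_k(A)-\tau\big),\qquad\alpha_k(A_{k-1})=0,\quad\alpha_k(A_k)=2 .
\end{equation}

Now fix $B$ and $1\le j<K(B)$, and write $d_j=d_j(B)$. For $d_j<d<d_{j+1}$, the mass point nearest to $d-B$ is unique. It lies to the left if $j$ is odd and to the right if $j$ is even, so $\partial_xw_B(d-B,\tau)$ has sign $(-1)^j$ for small $\tau$. By Lemma~\ref{lem:once}, symmetry and~\eqref{eq:lisign}, each $d\in[d_j,d_{j+1}]$ with $d<B$ has a unique $\beta_j(d)\in[0,2]$ such that, for $0<\tau<2$,
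\begin{equation}\label{eq:beta}
\sgn\partial_xw_B(d-B,\tau)=(-1)^{j}\sgn\big(\beta_j(d)-\tau\big).
\end{equation}
Moreover, $\beta_j(d_j)=0$, and $\beta_j(d_{j+1})=2$ if $d_{j+1}<B$.

Both $\alpha_k$ and $\beta_j$ are continuous. Indeed, suppose that $\alpha_k$ tends to $\alpha'$ along a sequence of amplitudes converging to $A$. Passing to the limit in~\eqref{eq:alpha} gives $(\alpha_k(A)-\tau)(\alpha'-\tau)\ge0$ for all $\tau\in(0,2)$, so $\alpha'=\alpha_k(A)$. The argument for $\beta_j$ is the same.

\subsection{Proof of Theorem~\ref{thm:interlace}}
A count of sign changes gives the theorem modulo two.

\begin{prop}\label{prop:parity}
For $B>0$ and $2\le j\le K(B)$, the integers $K(d_j(B))$ and $j$ have the same parity.
\end{prop}
\begin{proof}
The proof is given in Appendix~\ref{app}.
\end{proof}

Let $j=2i-1\ge3$. We first check that $d_j$ is continuous on $(A_{j-1},\infty)$. Let $B_n\to B$ in this interval, so that $x_i(B)\le0$. For large $n$, \eqref{eq:stair} shows that $K(B_n)$ is $K(B)$ or $K(B)+1$. By weak continuity, a small neighborhood of each mass point for $B$ contains a mass point for $B_n$. At most one point is left over, and by symmetry it lies at the origin or in the neighborhood of the origin. Hence $x_i(B_n)\to x_i(B)$.

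The range of $d_j$ on $(A_{j-1},\infty)$ is thus an interval. It contains phase $j$, on which $d_j(B)=B$. By Proposition~\ref{prop:parity}, it meets neither phase $j-1$ nor phase $j+1$. It therefore equals phase $j$, which proves the theorem for odd $j$.

Let $j$ be even. The case $j=K(B)$ is immediate. If $j<K(B)$, then $d_{j-1}<d_j<d_{j+1}$, together with the odd case and $K(d_1)=1$, gives $j-1\le K(d_j)\le j+1$. Proposition~\ref{prop:parity} leaves only $K(d_j)=j$. \qed

\subsection{Proof of the Main Theorem}

\emph{Part (i), for $E(B)$.} Let $B>A_k$. Then $K(B)\ge k+1$, and Theorem~\ref{thm:interlace} gives
\begin{equation}
d_{k-1}\le A_{k-1}<d_k\le A_k<d_{k+1}.
\end{equation}
On $[A_{k-1},d_k]$, the continuous function $\alpha_k+\beta_{k-1}$ is at most $2$ at the left end, where $\alpha_k=0$. It is at least $2$ at the right end, where $\beta_{k-1}=2$. So it equals $2$ at some point $A^-$. Likewise, since $\beta_k(d_k)=0$ and $\alpha_k(A_k)=2$, the function $\alpha_k+\beta_k$ equals $2$ at some $A^+\in[d_k,A_k]$.

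Whenever $\alpha_k(A)+\beta_j(A)=2$, equations~\eqref{eq:alpha} and~\eqref{eq:beta} show that the factors in Proposition~\ref{prop:compare} satisfy
\begin{equation}
\sgn a(\tau)=(-1)^{k-1}\sgn\big(\alpha_k(A)-\tau\big),\qquad\sgn b(2-\tau)=(-1)^j\sgn\big(\tau-\alpha_k(A)\big).
\end{equation}
Their product has sign $(-1)^{k+j}$ for all $\tau\ne\alpha_k(A)$. At $A^-$ it is negative, and the upper bound in~\eqref{eq:compare} gives $E(A^-)<E(B)$. At $A^+$ it is positive, and the lower bound gives $E(A^+)>E(B)$. In particular $A^-\ne A^+$, so $A^-<A^+$. Since $E$ is continuous, both points can be taken in the open interval $(A_{k-1},A_k)$.

\medskip
\emph{Part (ii).} Let $A=A_k$ and $a(\tau)=w(0,\tau)$. The mutual information of the input $sX^*/A$ is at most $C(s)$, with equality at $s=A$. The two functions therefore have the same derivative there, which gives $C'(A)=-\bbE[X^*u'(X^*)]/A$. Since $u'$ vanishes at the interior mass points,
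\begin{equation}
L'(A)=2\mu(\{-A\})\,u'(-A).
\end{equation}
Apply Lemma~\ref{lem:flux} with $\lambda=\mu$ and $g=f'/f$. Here $v_0=u'$, $v_t(0)=0$ and $v_t'(0)=2a'(2-t)$, so
\begin{equation}
f(0)=\frac{L'(A)}2-\int_0^1\big(1+a(t)\big)\,a'(2-t)\,\rmd t .
\end{equation}
We integrate by parts. There is no boundary term at $t=0$, because $1+a(t)=O(t^{-1/2})$, while $u(0)=0$ gives $a(2-t)=O(t)$. Hence
\begin{equation}\label{eq:slope}
\frac{L'(A)}2=f(0)-f(0)\log f(0)+\int_0^1a'(t)\,a(2-t)\,\rmd t .
\end{equation}

For $0<t<1$, the function $w(\cdot,t)$ has $2k$ simple zeros by Lemma~\ref{lem:once}. Up to a Gaussian factor, its derivative is a sum of $k$ exponentials with linear coefficients, and so has at most $2k-1$ zeros with multiplicity. By Rolle's theorem, there is exactly one critical point between consecutive zeros, and it is nondegenerate. The origin is therefore a nondegenerate local maximum of $|w(\cdot,t)|$, and $a'(t)=\frac12\partial_x^2w(0,t)$ has the sign opposite to $a(t)$.

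By Lemma~\ref{lem:once}, $a$ has constant sign on $(0,2)$, so the integral in~\eqref{eq:slope} is negative. As $p-p\log p\le1$ for all $p>0$, we obtain $L'(A_k)<2$, that is, $E'(A_k)<0$.

\medskip
\emph{Part (iii), and part (i) for $\gamma$.} We have shown that $\underline E_k<E(B)<\overline E_k$ for $B>A_k$. This also holds at $B=A_k$, since by (ii), for small $\eta>0$,
\[
\underline E_k<E(A_k+\eta)<E(A_k)<E(A_k-\eta)\le\overline E_k .
\]
Thus $[\underline E_{k+1},\overline E_{k+1}]\subset(\underline E_k,\overline E_k)$ for every $k\ge2$. The limit $\gamma$ belongs to all the closed intervals, which proves (iii). By continuity, $\gamma=E(B)$ for some $B\in[A_{k+1},A_{k+2}]$, and applying the first part to this $B$ completes (i). \qed

\medskip
Corollary~\ref{cor:bounds} follows. By (iii), $\underline E_k$ and $\overline E_k$ are the minimum and maximum of $E$ on all of $[A_{k-1},\infty)$. For~\eqref{eq:reverse}, take $k=2$ and note that $C=I_2$ on $[0,A_2]$.

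\section{Conclusion}\label{sec:conclusion}
The excess width of the optimal output swings below and above its limit in every phase, and its range in one phase contains all its later values. The capacity over a single phase therefore gives the best bounds of McKellips' form from the start of that phase onward. The thresholds that delimit the phases also locate the mass points of every optimal input.

We have proved at least one full swing per phase, and we have not proved that there is only one. If $E$ had exactly two critical points in each phase, the support size could be read off by counting the turns of $E$. It would also be of interest to know whether the oscillation persists for other noise densities, or for the minimax risk of a bounded normal mean. Our proof uses the heat equation in Lemma~\ref{lem:flux} and total positivity in the zero counts, and such an extension would need substitutes for both.

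\appendix
\section{Proof of Proposition~\ref{prop:parity}}\label{app}
The argument is an instance of Sturm's method of counting the zeros of a solution of the heat equation; see~\cite{angenent} for the general theory. We derive what is needed from Lemma~\ref{lem:zeros}.

\begin{proof}
The case $j=K(B)$ is trivial. Let $2\le j<K(B)$, and put $A=d_j(B)\in(0,B)$ and $\sigma=(-1)^j$. Align the left endpoints of the two optimal inputs as in the proof of Proposition~\ref{prop:compare}, and set
\[
\nu=\mu-\tilde\mu,\qquad W=w-\tilde w,\qquad U=W(\cdot,2)=u-\tilde u .
\]
Lemma~\ref{lem:zeros}(a), applied on each stage, shows that $U\not\equiv0$. By~\eqref{eq:lisign} and the evenness of $w$,
\begin{equation}\label{eq:bdry}
\sgn\partial_xW(0,\tau)=\sigma,\qquad0<\tau<2 .
\end{equation}

Suppose that $K(A)$ and $j$ have different parities. If $j$ is odd, the origin is then an atom of $\tilde\mu$ and not of $\mu$. If $j$ is even, it is an atom of $\mu$ and not of $\tilde\mu$. In both cases,
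\begin{equation}\label{eq:origin}
\sgn\nu(\{0\})=\sigma,\qquad\sigma U(0)\le0 .
\end{equation}
Moreover, if $U(0)=0$, then both $u$ and $\tilde u$ vanish at the origin. The origin is interior to both input intervals, so it is then a multiple zero of $U$.

Let $z_1<\dots<z_n$ be the atoms of $\nu$ in $(-A,0)$, if there are any. Let $\epsilon_1,\dots,\epsilon_n$ be their signs, and put $m=\sfS(\epsilon_1,\dots,\epsilon_n,\sigma)$. For an even function or signed measure $\lambda$, let $\sfN(\lambda)$ be the number of sign changes in the list formed by the signs of $\lambda$ on $(-\infty,0)$ followed by $\sigma$. Put $g_\tau(x)=W(-|x|,\tau)$. We derive two incompatible bounds on $\sfN(g_\tau)$.

\medskip
\emph{Step 1: $\sfN(g_\tau)\le m+1$ for $0<\tau<2$.} Let $g_0$ be the even measure that agrees with $\nu$ on $(-\infty,0]$. Besides the $z_i$, its only possible atom in $(-\infty,0)$ is at $-A$. Hence $\sfN(g_0)\le m+1$.

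Suppose that $\lambda$ is as in Lemma~\ref{lem:zeros}(a), is even, and has an atom of sign $\sigma$ at the origin. We claim that
\begin{equation}\label{eq:Nmono}
\sfN(\phi_t*\lambda)\le\sfN(\lambda),\qquad t>0 .
\end{equation}
Since $\sfS(\lambda)=2\sfN(\lambda)$, the even function $\phi_t*\lambda$ has at most $\sfN(\lambda)$ sign changes on $(-\infty,0)$. If it has fewer, \eqref{eq:Nmono} is clear. If it has exactly that many, its signs come in the same order as those of $\lambda$. Its last sign before the origin is then $\sigma$, and~\eqref{eq:Nmono} holds again.

For $x<0$ and $\tau\le1$, integrate by parts as in Lemma~\ref{lem:flux} against the kernel $y\mapsto\phi_{\tau-t}(x-y)+\phi_{\tau-t}(x+y)$. This gives the usual half-line representation
\begin{equation}\label{eq:duhamel}
g_\tau(x)=(\phi_\tau*g_0)(x)+\int_0^\tau\partial_xW(0,t)\,\phi_{\tau-t}(x)\,\rmd t .
\end{equation}
With $t_l=l\tau/M$, the right side is the limit as $M\to\infty$, for each $x<0$, of
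\[
(\phi_\tau*g_0)(x)+\sum_{l=0}^{M-1}\left(\int_{t_l}^{t_{l+1}}\partial_xW(0,t)\,\rmd t\right)\phi_{\tau-t_l}(x).
\]
By~\eqref{eq:bdry}, this function arises from $g_0$ by repeating two operations: adding an atom of sign $\sigma$ at the origin, and convolving with $\phi_{\tau/M}$. The first leaves $\sfN$ unchanged. The second does not increase it, by~\eqref{eq:origin} and~\eqref{eq:Nmono}. A pointwise limit cannot gain sign changes, so $\sfN(g_\tau)\le m+1$ for $\tau\le1$.

The function $g_{1+}$ has the same signs as $g_1$. For $1<\tau<2$, formula~\eqref{eq:duhamel} holds with initial time $1$ and initial value $g_{1+}$, and the same argument applies.

\medskip
\emph{Step 2: $\sfN(g_\tau)\ge m+2$ for $\tau$ close to $2$.} Choose $z_*\in(-A,0)$ to the right of all the $z_i$, such that $U$ has no zero in $[z_*,0)$. Put $\epsilon_*=-\sgn U(z_*)$ and $m_*=\sfS(\epsilon_1,\dots,\epsilon_n,\epsilon_*)$. By~\eqref{eq:kkt}, we have $\epsilon_iU(z_i)\le0$ and $U(-A)=0$. Lemma~\ref{lem:zeros}(b) therefore gives at least $m_*+1$ zeros of $U$ in $[-A,z_*)$, counted with multiplicity.

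Suppose that $U(z+\xi)=c\,\xi^r+O(\xi^{r+1})$ with $c\ne0$. Taylor's formula and the heat equation give, for fixed $\xi$,
\begin{equation}\label{eq:hermite}
W(z+\sqrt\eta\,\xi,\,2-\eta)=c\,\eta^{r/2}\big(\mathrm{He}_r(\xi)+o(1)\big),\qquad\eta\downarrow0,
\end{equation}
where $\mathrm{He}_r$ is the monic Hermite polynomial for the weight $\phi$. This polynomial has $r$ simple real zeros. So, for $\tau$ close to $2$, the function $W(\cdot,\tau)$ has at least $m_*+1$ sign changes on $(-\infty,z_*)$, and it has sign $-\epsilon_*$ at $z_*$.

It also takes the sign $-\sigma$ somewhere in $(z_*,0)$. If $U(0)\ne0$, this follows from~\eqref{eq:origin} and continuity. If $U(0)=0$, it follows from~\eqref{eq:hermite} at $z=0$, because then $r\ge2$ and $\mathrm{He}_r$ takes both signs on $(-\infty,0)$. Appending the final sign $\sigma$, we find
\[
\sfN(g_\tau)\ge(m_*+1)+\sfS(-\epsilon_*,-\sigma,\sigma)=\sfS(\epsilon_1,\dots,\epsilon_n,\epsilon_*,\sigma)+2\ge m+2 .
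\]
This contradicts Step 1, so $K(A)$ and $j$ have the same parity.
\end{proof}

\begin{thebibliography}{99}

\bibitem{smith} J.~G. Smith, ``The information capacity of amplitude- and variance-constrained scalar Gaussian channels,'' \emph{Information and Control}, vol.~18, pp.~203--219, 1971.

\bibitem{shannon} C.~E. Shannon, ``A mathematical theory of communication,'' \emph{Bell Syst. Tech. J.}, vol.~27, pp.~379--423 and 623--656, 1948.

\bibitem{mckellips} A.~L. McKellips, ``Simple tight bounds on capacity for the peak-limited discrete-time channel,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2004.

\bibitem{tkb} A.~Thangaraj, G.~Kramer, and G.~B\"ocherer, ``Capacity bounds for discrete-time, amplitude-constrained, additive white Gaussian noise channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, 2017.

\bibitem{rassouli} B.~Rassouli and B.~Clerckx, ``An upper bound for the capacity of amplitude-constrained scalar AWGN channel,'' arXiv:1605.01211, 2016.

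\bibitem{merhav} N.~Merhav and S.~Shamai, ``Volume-based lower bounds to the capacity of the Gaussian channel under pointwise additive input constraints,'' arXiv:2510.04095, 2025.

\bibitem{zhang} Z.~Zhang, \emph{Discrete Noninformative Priors}, Ph.D. thesis, Yale University, 1994.

\bibitem{wbd} H.~Wang, L.~Barletta, and A.~Dytso, ``An improved lower bound on cardinality of support of the amplitude-constrained AWGN channel,'' arXiv:2512.22691, 2025.

\bibitem{abbott} M.~C. Abbott and B.~B. Machta, ``A scaling law from discrete to continuous solutions of channel capacity problems in the low-noise limit,'' \emph{J. Stat. Phys.}, 2019; arXiv:1710.09351.

\bibitem{firdaus} I~M.~T.~H. Firdaus, L.~Barletta, and A.~Dytso, ``An $A^{4/3}$ lower bound on the support cardinality of the amplitude-constrained AWGN channel,'' arXiv:2612.01667, 2026.

\bibitem{li} L.~Li, ``Support asymptotics of the capacity-achieving input distribution for the amplitude-constrained Gaussian channel via heat flow,'' arXiv:2612.10235, 2026.

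\bibitem{fan} L.~Fan, J.~Zou, J.~Gao, and J.~Wang, ``Support transitions and the high-amplitude counting law for the peak-constrained scalar Gaussian channel,'' arXiv:2612.08808, 2026.

\bibitem{sharma} N.~Sharma and S.~Shamai, ``Transition points in the capacity-achieving distribution for the peak-power limited AWGN and free-space optical intensity channels,'' \emph{Probl. Inf. Transm.}, vol.~46, pp.~283--299, 2010.

\bibitem{barletta} L.~Barletta and A.~Dytso, ``On the evolution of the capacity-achieving input support for the amplitude-constrained AWGN channel,'' arXiv:2609.10039, 2026.

\bibitem{liu} G.~Liu, G.~Xu, and G.~Xu, ``Support transitions of the amplitude-constrained Gaussian channel: Location, splitting law, and second-order capacity behavior,'' arXiv:2611.41093, 2026.

\bibitem{dyps} A.~Dytso, S.~Yagli, H.~V. Poor, and S.~Shamai, ``The capacity achieving distribution for the amplitude constrained additive Gaussian channel: An upper bound on the number of mass points,'' \emph{IEEE Trans. Inf. Theory}, vol.~66, 2020.

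\bibitem{karlin} S.~Karlin, \emph{Total Positivity}, vol.~I. Stanford University Press, 1968.

\bibitem{angenent} S.~Angenent, ``The zero set of a solution of a parabolic equation,'' \emph{J. Reine Angew. Math.}, vol.~390, pp.~79--96, 1988.

\end{thebibliography}

\end{document}
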